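# Alternating optimal transport has polynomial smoothed complexity for linear models and equal sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint distribution optimal transport (JDOT) adapts a predictor to an unlabeled domain by alternately solving a transport problem and a learning problem. We study the number of rounds before this iteration stops exactly, for two uniformly weighted samples of the same size $n$. With linear ridge regression it can take $2^{n/6}$ rounds. However, if the features and labels of an arbitrary bounded data set receive Gaussian noise of standard deviation $\sigma\le1$, the expected number of rounds is polynomial in $n$, $1/\sigma$ and the input and output dimensions. The degree of the polynomial is an absolute constant. The bound holds for the worst initialization and the worst positive hyperparameters, both chosen after the noise is drawn. We also obtain polynomial bounds for polynomial kernels of fixed degree, and for the conditional gradient solver of the Gromov–Wasserstein problem with squared Euclidean distances, in every dimension. When the hyperparameters and their inverses are polynomially bounded, we obtain a polynomial bound for linear squared-hinge classification with a fixed number of classes, and a quasi-polynomial bound for regression with the unit-bandwidth Gaussian kernel and small noise.

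## 1 Introduction

In many uses of optimal transport (OT) in machine learning, the ground cost depends on a model that has to be learned together with the coupling. Unsupervised domain adaptation is one example. In the JDOT method of Courty, Flamary, Habrard and Rakotomamonjy [1], the cost of matching a source point to a target point includes the loss between the source label and the current prediction on the target. Alignment under an unknown linear map [2, 3] and Gromov–Wasserstein (GW) matching of point clouds [4, 5] have the same structure. These problems are not convex, and they are commonly handled by updating the coupling and the model in turn.

Existing guarantees say little about when such an iteration ends. For JDOT, [1] deduces from [6] that limit points are critical, and reports stabilization after about ten rounds. General nonconvex rates [7] give approximate stationarity. Since the iterates are vertices of a polytope, the iteration does stop, but the resulting bound is of order $n!$. Global methods for GW [5, 8] are designed for low dimension.

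For the $k$-means method, the same gap between theory and practice was closed by an exponential lower bound [9] and a polynomial bound under small random perturbations [10], in the sense of smoothed analysis [11]. The analysis of $k$-means uses the fact that each point chooses its center separately. In OT the marginal constraints tie all choices together, and a single near-tie can reassign every point.

**Contributions and outline.** We prove both kinds of bound for JDOT with equal sample sizes. Section 2 describes the iteration and the noise model. Section 3 gives the main result, a smoothed bound for least squares regression with linear or polynomial kernels whose exponent does not depend on any dimension. Section 4 treats the Gaussian kernel, squared-hinge classification and GW, under the restrictions stated there. Section 5 shows that without noise the number of rounds can be exponential. All results concern termination, and none asserts global optimality. Proofs are in the appendix.

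## 2 Alternating optimal transport on perturbed data

Let $n\ge2$. The source sample consists of features $x_1,\dots,x_n\in\mathbb R^d$ and labels $y_1,\dots,y_n\in\mathbb R^q$. The target sample is $z_1,\dots,z_n\in\mathbb R^d$. Norms of matrices are Frobenius norms unless stated otherwise.

### 2.1 The JDOT iteration

With uniform weights, the vertices of the transport polytope are the permutations $\pi$ of $\{1,\dots,n\}$, which we call plans. Up to normalization, the objective of [1] is

$$
F(\pi,f)=\sum_{i=1}^n\Big[\alpha\|x_i-z_{\pi(i)}\|^2+\mathcal L\big(y_i,f(z_{\pi(i)})\big)\Big]+\lambda\|f\|_{\mathcal H}^2 .
$$

Here $\alpha,\lambda>0$, the loss $\mathcal L$ is convex in its second argument, and each coordinate of $f$ lies in a reproducing kernel Hilbert space. Starting from $f_0$, round $l\ge1$ computes

$$
\pi_l\in\arg\min_\pi F(\pi,f_{l-1}),\qquad f_l=\arg\min_f F(\pi_l,f).
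$$

The second minimizer is unique. The number of rounds $N$ is the first $l$ such that $f_l=f_{l-1}$. At that point the plan is exactly optimal for the model, and the model is exactly optimal for the plan.

Write $V(\pi)=\min_fF(\pi,f)$ and $J(f)=\min_\pi F(\pi,f)$. For $1\le l<N$,

$$
J(f_{l-1})>V(\pi_l)\ge J(f_l). \tag{1}
$$

The plans $\pi_1,\dots,\pi_{N-1}$ are therefore distinct, as are the models $f_0,\dots,f_{N-1}$. In particular $N\le n!+1$.

### 2.2 The noise model

**Definition (perturbed vectors).** Let $0<\sigma\le1$. A family of random vectors is *$\sigma$-perturbed* if its members are independent and each has law $\mathcal N(c,\sigma^2I)$ for its own deterministic center $c$, with $\|c\|\le1$.

The centers are arbitrary. No relation is assumed between the two domains or between features and labels. We write $N^*$ for the largest value of $N$ over all initializations and all ways of breaking ties, chosen with knowledge of the perturbed data.

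**Relation to smoothed analyses of alternating methods.** The closest results are those of Arthur and Vassilvitskii [12] for the iterative closest point method and of Arthur, Manthey and Röglin [10] for $k$-means. We follow them in bounding the decrease of the objective from below, and in treating steps that move few points separately from steps that move many. Both papers concern nearest-neighbor assignments. For bijections, the steps that move many points need another argument.

**Relation to counting optimal solutions.** A second approach counts all solutions that are optimal for some parameter value, as in smoothed low-rank and multiobjective optimization [13, 14]. The exponent of such a count grows with the number of parameters. We use a count of this kind as an intermediate step. Its proof adapts the winner-gap idea of Beier and Vöcking [15] and of Röglin and Teng [14].

## 3 A Bound on the Number of Rounds

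Our main result is the following.

**Theorem 3.1.** *Let $\mathcal L(y,y')=\|y-y'\|^2$. Let the kernel be $(1+\langle z,z'\rangle)^k$ with $k\ge1$, or the linear kernel $\langle z,z'\rangle$, in which case put $k=1$. If all the $x_i,y_i,z_j$ are $\sigma$-perturbed, then*

$$
\mathbb E\Big[\sup_{\alpha,\lambda>0}N^*\Big]\le\Big(\frac{ndqk}{\sigma}\Big)^{Ck},
$$

*where $C$ is an absolute constant.*

A round consists of one assignment problem and one ridge regression. For fixed $k$, the expected number of arithmetic operations is therefore polynomial.

To see where the difficulty lies, take the linear kernel. The model fitted to a plan depends only on the cross-moment

$$
S(\pi)=\sum_i y_i z_{\pi(i)}^\top\in\mathbb R^{q\times d},
$$

and a round decreases the objective by at least a multiple of the squared change in $S$. It would be enough to show that distinct plans have well-separated moments. This is false when $qd\ll n$: there are $n!$ moments in a ball of polynomial radius, so some are superpolynomially close. Counting the plans that can be optimal does not suffice either, since it gives an exponent proportional to $qd$.

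The proof combines the two approaches by splitting the label noise into a coarse part and a fine part. The coarse part already confines all optimal plans to a list of size $M^{O(qd)}$, where $M=ndq/\sigma$. Now take two listed plans that differ in many rows. The fine part perturbs the difference of their moments in all $qd$ directions, so this difference is smaller than $\varepsilon$ with probability at most $(M^{O(1)}\varepsilon)^{qd}$. The exponent $qd$ appears in both estimates, and a union bound succeeds with $\varepsilon=M^{-O(1)}$. Plans that differ in only $s\lesssim d$ rows are handled by a union bound over the $n^{O(s)}$ possible differences.

## 4 Learning with Other Models and Losses

**Regression with the Gaussian kernel.** The feature space is now infinite-dimensional, but it can be truncated at logarithmic degree.

**Theorem 4.1.** *Take the squared loss and the kernel $\exp(-\|z-z'\|^2/2)$. Fix $\alpha,\lambda>0$, and let all the $x_i,y_i,z_j$ be $\sigma$-perturbed with $\sigma\le1/(nd)$. Put*

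$$
M=\frac{ndq}{\sigma}\,(\alpha+\alpha^{-1})(\lambda+\lambda^{-1}). \tag{2}
$$

*Then $\mathbb EN^*\le M^{C\log M}$ for an absolute constant $C$.*

**Classification with the squared hinge loss.** For the one-against-all classifier of [1], the labels are discrete and we leave them unperturbed.

**Theorem 4.2.** *Let $y_i\in\{-1,1\}^q$ be arbitrary fixed labels. Take the linear kernel and the loss $\mathcal L(y,u)=\sum_{c=1}^q(1-y_cu_c)_+^2$. Fix $\alpha,\lambda>0$, and let the $x_i,z_j$ be $\sigma$-perturbed. With $M$ as in (2), we have $\mathbb EN^*\le M^{Cq}$ for an absolute constant $C$.*

The exponent depends on the number of classes but not on the feature dimension.

**Gromov–Wasserstein matching.** Here $x_i\in\mathbb R^q$ and $z_j\in\mathbb R^d$. For a doubly stochastic matrix $\gamma$, put

$$
E(\gamma)=\sum_{i,i',j,j'}\big(\|x_i-x_{i'}\|^2-\|z_j-z_{j'}\|^2\big)^2\gamma_{ij}\gamma_{i'j'}+\langle C^0,\gamma\rangle .
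$$

The matrix $C^0$ is arbitrary and deterministic. The case $C^0=0$ is the GW problem, and the general case is its fused version. The conditional gradient solver [4] finds a vertex minimizing the linearization of $E$ at the current iterate, and then performs an exact line search. It stops when no vertex improves the linearization.

**Theorem 4.3.** *If the $x_i,z_j$ are $\sigma$-perturbed, the maximal number of conditional gradient steps, over all initial couplings and all ways of breaking ties, has expectation at most $(ndq/\sigma)^C$ for an absolute constant $C$.*

## 5 A Worst-Case Example

No polynomial bound holds for all data sets, even from the usual initialization that uses feature distances alone.

**Theorem 5.1.** *For every $m\ge2$ there is an instance of JDOT with the squared loss, the linear kernel, $n=d=6m$, features in the unit ball and scalar labels in $\{0,1\}$, on which the iteration started at $f_0=0$ takes at least $2^m$ rounds, however ties are broken.*

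The instance is a chain of blocks in which each block makes the next one run twice. This general scheme is also behind Vattani's lower bound for $k$-means [9]. Here the interactions between blocks are encoded in the hat matrix of ridge regression.

## 6 Discussion and conclusion

For linear regression with equal sample sizes, JDOT is exponential in the worst case and polynomial after an inverse-polynomial perturbation, in every dimension. The upper bound rests on a separation property of the cross-moments of optimal plans, and the same property covers the standard GW solver.

We have not optimized the exponents, and the bounds are far above the round counts observed in practice. We do not cover unequal sample sizes or neural networks. Nor do we cover orthogonality constraints on the model, under which a large change in the cross-moment need not change the model. It remains open whether Theorem 4.1 can be made polynomial, and whether Theorem 4.2 can be made polynomial in $q$.

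## A Counting and separating plans

Throughout the appendix, $O(\cdot)$ hides absolute constants and $\beta=1/(2n^4)$. A plan is *$\eta$-optimal* for a cost matrix if its cost is within $\eta$ of the minimum. If two matrices differ entrywise by at most $\eta/(2n)$, an optimal plan for one is $\eta$-optimal for the other.

### A.1 Few plans are nearly optimal

**Lemma A.1.** *Let $C$ be a random $n\times n$ matrix whose rows are independent conditionally on a $\sigma$-field $\mathcal G$. Let some pairs of distinct columns be declared bad, in a $\mathcal G$-measurable way. Assume that:*

1. *any $m$ given disjoint pairs are all bad with probability at most $\beta^m$;*
2. *whenever $\{j,j'\}$ is not bad, $\Pr(|C_{ij}-C_{ij'}-c|\le\eta\mid\mathcal G)\le\beta$ for every row $i$ and every $c\in\mathbb R$.*

*Then the expected number of $\eta$-optimal plans is at most $4$.*

**Proof.** Condition on $\mathcal G$, and suppose first that no pair is bad. Let $\mathcal O$ be the set of $\eta$-optimal plans. A *chain* of length $h$ is a sequence $(i_a,j_a,j'_a)_{a\le h}$, with distinct rows $i_a$ and with $j_a\ne j'_a$, that has the following property. For each $a$, among the $\pi\in\mathcal O$ with $\pi(i_b)=j_b$ for all $b<a$, both $j_a$ and $j'_a$ occur as values of $\pi(i_a)$.

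If the longest chain has length $h$, then $|\mathcal O|\le n^h$. Indeed, repeatedly splitting $\mathcal O$ on a row where its members disagree gives a tree of depth at most $h$ and degree at most $n$.

Fix a candidate chain. Its $a$-th condition implies

$$
|C_{i_aj_a}-C_{i_aj'_a}+R_a-R'_a|\le\eta, \tag{3}
$$

where $R_a$ and $R'_a$ are the optimal costs of completing the two partial assignments. These costs depend only on the rows outside $\{i_1,\dots,i_a\}$. Thus row $i_a$ does not appear in the inequalities (3) of larger index. Integrating over the rows $i_1,i_2,\dots$ in this order shows that all $h$ inequalities hold with probability at most $\beta^h$. There are at most $n^{3h}$ candidates, so

$$
\mathbb E[|\mathcal O|\mid\mathcal G]\le\sum_{h\ge0}(n^4\beta)^h=2 .
$$

In general, choose a maximal family of disjoint bad pairs, and let $m$ be its size. No bad pair remains among the other columns. There are at most $n^{2m}$ ways to assign rows to the $2m$ covered columns, and the rest of an $\eta$-optimal plan is $\eta$-optimal for the remaining submatrix. Hence $\mathbb E[|\mathcal O|\mid\mathcal G]\le2n^{2m}$. A given size $m$ occurs with probability at most $n^{2m}\beta^m$. Summing over $m$ gives the bound $4$. $\square$

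### A.2 The moments of listed plans are separated

Independent random vectors $b_1,\dots,b_n\in\mathbb R^p$ are called *$(r,k,\Lambda)$-spread*, for integers $r,k\ge1$ and a real $\Lambda\ge1$, if

$$
\Pr\big(\operatorname{dist}(b_j,A)\le\tau\big)\le\Lambda\tau^{1/k}
$$

for every $j$, every $\tau>0$ and every affine subspace $A$ of dimension less than $r$.

**Proposition A.2.** *Let the $b_j$ be $(r,k,\Lambda)$-spread. Let $\mathcal P$ be a random set of plans with $\mathbb E|\mathcal P|\le Q^{qr}$, where $Q\ge1$. Let $a_i=a'_i+\rho g_i\in\mathbb R^q$, where $0<\rho\le1$ and the $g_i$ are independent standard Gaussian vectors, independent of $(a',b,\mathcal P)$. Put $S(\pi)=\sum_ia_ib_{\pi(i)}^\top$.*

*For $B\ge1$, let $L$ be the largest length of a sequence of distinct plans in $\mathcal P$ such that*

$$
\sum_l\|S(\pi_{l+1})-S(\pi_l)\|^2\le B .
$$

*Then $\mathbb EL\le B\,(Q/\rho)^{O(1)}(n\Lambda)^{O(k)}$.*

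**Proof.** If $qr<18$, use $L\le|\mathcal P|$. Assume now that $qr\ge18$. For $t\ge1$ define

$$
\tau=(16n^4\Lambda)^{-k}t^{-1/2},\qquad \zeta=Q^{-2}n^{-24}t^{-1/2},\qquad \varepsilon=\rho\tau\zeta=\varepsilon_0/t,
$$

where $\varepsilon_0$ does not depend on $t$.

*Step 1: differences of the $b_j$ span a large volume.* Take a sequence of $m$ disjoint ordered pairs $(j,j')$, and scan the vectors $b_j-b_{j'}$ in order. Accept a vector if its distance to the span of those already accepted exceeds $\tau$. Stop after $r$ acceptances.

Given the past and $b_{j'}$, a rejection has probability at most $u=\Lambda\tau^{1/k}$. If fewer than $\min(r,m/2)$ vectors are accepted, there are at least $m/2$ rejections. This has probability at most $2^mu^{m/2}$. There are at most $n^{2m}$ sequences of length $m$, and

$$
\sum_{m\ge12k}(2n^2\sqrt u)^m=\sum_{m\ge12k}2^{-m}t^{-m/(4k)}\le t^{-3}.
$$

So, except with probability $t^{-3}$, every sequence of $m\ge12k$ disjoint pairs has at least $\min(r,m/2)$ acceptances. By Markov's inequality we also have $|\mathcal P|\le Q^{qr}t^3$, except with probability $t^{-3}$. Condition on a value of $(a',b,\mathcal P)$ with both properties.

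*Step 2: one pair of plans.* Suppose that $\pi$ and $\pi'$ differ in $s\ge36k$ rows. For these rows, the pairs $(\pi(i),\pi'(i))$ form disjoint cycles of length at least two. They therefore contain at least $s/3$ disjoint pairs.

Step 1 gives $h\ge\min(r,s/6)$ accepted vectors $w_c=b_{\pi(i_c)}-b_{\pi'(i_c)}$. Let $e_1,\dots,e_h$ be their Gram–Schmidt orthonormalization. Fix every $g_i$ other than $g_{i_1},\dots,g_{i_h}$. Then

$$
(S(\pi)-S(\pi'))e_{c'}=\text{const}+\rho\sum_{c\le h}\langle w_c,e_{c'}\rangle g_{i_c},\qquad c'\le h .
$$

The matrix $(\langle w_c,e_{c'}\rangle)$ is triangular, with diagonal entries larger than $\tau$. These $qh$ coordinates therefore have a joint density bounded by $(\sqrt{2\pi}\rho\tau)^{-qh}$. It follows that

$$
\Pr\big(\|S(\pi)-S(\pi')\|\le\varepsilon\big)\le\zeta^{\,q\min(r,s/6)}. \tag{4}
$$

*Step 3: union bounds.* The difference $S(\pi)-S(\pi')$ depends only on the $s$ triples $(i,\pi(i),\pi'(i))$ at the rows where the plans differ. By (4), the pairs with $36k\le s\le6r$ contribute at most

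$$
\sum_{s\ge36}n^{3s}\zeta^{s/6}\le\sum_{s\ge36}n^{-s}t^{-s/12}\le t^{-3}.
$$

The pairs in $\mathcal P$ with $s\ge36k$ and $s>6r$ contribute at most

$$
|\mathcal P|^2\zeta^{qr}\le t^{6-qr/2}\le t^{-3}.
$$

Altogether, with probability at least $1-4t^{-3}$, any two plans in $\mathcal P$ that differ in at least $36k$ rows have moments more than $\varepsilon$ apart.

*Step 4: the length of a sequence.* At most $w=n^{72k}$ plans differ from a given plan in fewer than $36k$ rows. On the event of Step 3, every block of $w$ consecutive steps therefore reaches a moment more than $\varepsilon$ away from its initial one. By Cauchy–Schwarz, the squared increments in the block sum to at least $\varepsilon^2/w$. Thus $L\le w(1+Bw/\varepsilon^2)$.

With $L_0=w+Bw^2/\varepsilon_0^2$, we have shown that $\Pr(L>L_0t^2)\le4t^{-3}$ for all $t\ge1$. Integration gives $\mathbb EL\le9L_0$. $\square$

### A.3 Conventions for the applications

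To *split* a perturbed vector $a$ means to write $a=a'+\rho g$, where $\rho\le\sigma/2$ and $g$ is a standard Gaussian vector independent of $a'$. The vector $a'$ has the same center as $a$, and its standard deviation lies between $\sigma/2$ and $\sigma$. The value of $\eta$ chosen in each proof is valid for all such $\rho$, so $\rho$ may be chosen afterwards.

Each proof uses at most $4n$ standard Gaussian vectors. Let $\mathcal E$ be the event that each has norm at most $4n$ plus the square root of its dimension. Gaussian concentration gives

$$
\Pr(\mathcal E^c)\le4ne^{-8n^2}\le1/(n!+1).
$$

The event $\mathcal E^c$ thus contributes at most $1$ to the expected number of rounds. On $\mathcal E$, all data and noise vectors have norm at most $M^{O(1)}$.

A ball or sphere of radius $R\ge\rho$ in $\mathbb R^h$ has a $\rho$-net of size at most $(3R/\rho)^h$. All nets below are deterministic.

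## B Proof of Theorem 3.1

### B.1 Total movement of the moments

This step holds for any kernel. Write $f(z)=\theta\varphi(z)$, where $\varphi$ is a feature map, and set

$$
\widetilde S(\pi)=\sum_iy_i\varphi(z_{\pi(i)})^\top,\qquad \Sigma=\lambda I+\sum_j\varphi(z_j)\varphi(z_j)^\top,\qquad \Phi=\sum_j\|\varphi(z_j)\|^2 .
$$

Let $\langle A,A'\rangle_*=\operatorname{tr}(A\Sigma^{-1}A'^\top)$ and $D(\pi)=\alpha\sum_i\|x_i-z_{\pi(i)}\|^2$. Let $Y$ be the matrix of labels.

The model fitted to $\pi$ is $\theta=\widetilde S(\pi)\Sigma^{-1}$, and $V(\pi)=\|Y\|^2+D(\pi)-\|\widetilde S(\pi)\|_*^2$. Completing the square gives, for $l\ge1$,

$$
V(\pi_l)-V(\pi_{l+1})\ge F(\pi_{l+1},f_l)-V(\pi_{l+1})=\|\widetilde S(\pi_{l+1})-\widetilde S(\pi_l)\|_*^2 . \tag{5}
$$

The target Gram matrix $K$ has operator norm at most $\Phi$. The number $\|\widetilde S(\pi)\|_*^2$ is the quadratic form of $K(K+\lambda I)^{-1}$ evaluated at the permuted labels. Hence

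$$
\|\widetilde S(\pi)\|_*^2\le U:=\|Y\|^2\,\frac{\Phi}{\Phi+\lambda}\qquad\text{for every }\pi .
$$

The plan $\pi_2$ minimizes $D(\pi)-2\langle\widetilde S(\pi_1),\widetilde S(\pi)\rangle_*$. So $D(\pi_2)\le\min D+4U$, and $V(\pi_2)-\min V\le5U$. Summing (5) and using $\|A\|^2\le(\Phi+\lambda)\|A\|_*^2$, we obtain

$$
\sum_{l\ge2}\|\widetilde S(\pi_{l+1})-\widetilde S(\pi_l)\|^2\le5\Phi\|Y\|^2 . \tag{6}
$$

The right side involves neither $\alpha$ nor $\lambda$. The inequality remains true if we keep only some coordinates of $\varphi$.

### B.2 The list of plans

Put $M=ndqk/\sigma$. Let $b_j\in\mathbb R^p$ consist of the nonconstant coordinates of $\varphi(z_j)$. These are the monomials of degrees $1$ to $k$, each multiplied by a number at least $1$.

An affine subspace of dimension less than $p$ lies in a hyperplane $\langle v,\cdot\rangle=c$ with $\|v\|=1$. The polynomial $\langle v,b_j\rangle-c$ in $z_j$ has coefficient norm at least $1$. By Lemma E.2, the $b_j$ are $(p,k,\Lambda)$-spread with $\Lambda=M^{O(1)}$.

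Up to row constants, column constants and a positive factor, the cost matrix in any round is

$$
C_{ij}(\xi)=-\xi_0\langle x_i,z_j\rangle-\langle y_i,\xi_1b_j\rangle
$$

for some unit vector $\xi=(\xi_0,\xi_1)\in\mathbb R\times\mathbb R^{q\times p}$. The normalization is possible because $\alpha>0$. Split $y_i=y'_i+\rho g_i$, and define $C'(\xi)$ in the same way with $y'$ in place of $y$.

Fix $\xi$. We apply Lemma A.1 to $C'(\xi)$, with $\mathcal G$ generated by the $z_j$. We have

$$
C'_{ij}-C'_{ij'}=-\langle(x_i,y'_i),v_{jj'}\rangle,\qquad v_{jj'}=\big(\xi_0(z_j-z_{j'}),\ \xi_1(b_j-b_{j'})\big).
$$

Declare $\{j,j'\}$ bad if $\|v_{jj'}\|\le\tau_1:=(\beta/\Lambda)^k/(2\sqrt q)$.

Either $|\xi_0|\ge1/2$, or some row of $\xi_1$ has norm at least $1/(2\sqrt q)$. Given $z_{j'}$, one coordinate of $v_{jj'}$ is therefore a polynomial in $z_j$ with coefficient norm at least $1/(2\sqrt q)$. By Lemma E.2, a pair is bad with probability at most $\beta$. Disjoint pairs are independent, so condition 1 holds. For a pair that is not bad, the cost difference is conditionally Gaussian with standard deviation at least $\sigma\tau_1/2$. Condition 2 therefore holds with $\eta=\beta\sigma\tau_1/2=M^{-O(k)}$.

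Let $\mathcal P$ be the set of plans that are $\eta$-optimal for $C'(\xi)$ for some $\xi$ in a $\rho$-net of the unit sphere. This set is a function of $(x,y',z)$, and

$$
\mathbb E|\mathcal P|\le4(3/\rho)^{1+qp}\le(36/\rho^2)^{qp}.
$$

On $\mathcal E$, replacing $y$ by $y'$ and $\xi$ by a nearest net point changes each cost by at most $\rho M^{O(k)}$. Choose $\rho=M^{-O(k)}$ so that this is at most $\eta/(2n)$. Then, on $\mathcal E$, the set $\mathcal P$ contains every plan of every run, for all $\alpha,\lambda>0$.

By (1), the plans $\pi_2,\dots,\pi_{N-1}$ are distinct. By (6), on $\mathcal E$ they satisfy the constraint of Proposition A.2 with $a_i=y_i$ and $B=M^{O(k)}$. The proposition gives $\mathbb E\sup_{\alpha,\lambda}N^*\le M^{O(k)}$. $\square$

## C Proofs of the theorems of Section 4

### C.1 Proof of Theorem 4.1

Use the features $\varphi_\nu(z)=e^{-\|z\|^2/2}z^\nu/\sqrt{\nu!}$, indexed by $\nu\in\mathbb N^d$. Let $b_j\in\mathbb R^p$ keep the coordinates with $|\nu|\le k$, where $k\ge1$ is chosen below.

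An affine subspace of dimension less than $p-1$ lies in a linear hyperplane $v^\perp$ with $\|v\|=1$. We have $\langle v,b_j\rangle=e^{-\|z_j\|^2/2}P(z_j)$, where $P$ has coefficient norm at least $k^{-k/2}$. Since $\sigma\le1/(nd)$, we also have $\mathbb Ee^{\|z_j\|^2/2}\le3$. If $|\langle v,b_j\rangle|\le\tau$, one of its two factors has absolute value at most $\sqrt\tau$. Markov's inequality and Lemma E.2 give

$$
\Pr(|\langle v,b_j\rangle|\le\tau)\le3\sqrt\tau+O(k^{3/2}\sqrt d/\sigma)\,\tau^{1/(2k)} .
$$

The $b_j$ are thus $(p-1,\,2k,\,(kM)^{O(1)})$-spread.

On $\mathcal E$ we have $\|z_j\|\le6$. The squared norm of the discarded features is the probability that a Poisson variable of mean $\|z_j\|^2$ exceeds $k$, which is at most $e^{36}2^{-k}$. Comparison with the zero model gives $\|\theta_l\|^2\le\|Y\|^2/\lambda\le M^{O(1)}$ for $l\ge1$.

Split the $y_i$. For fixed $\theta\in\mathbb R^{q\times p}$, consider

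$$
C'_{ij}=-\alpha\langle x_i,z_j\rangle-\langle y'_i,\theta b_j\rangle .
$$

Declare a pair bad if $\|z_j-z_{j'}\|\le\tau_1:=\beta\sigma/2$. Using the noise in $x_i$, Lemma A.1 applies with $\eta=\beta\alpha\sigma\tau_1=M^{-O(1)}$. This value does not depend on $k$.

Let $\mathcal P$ collect the $\eta$-optimal plans as $\theta$ ranges over a $\rho$-net of a ball of radius $M^{O(1)}$. Choose $k=O(\log M)$ and $\rho=M^{-O(1)}$ so that, on $\mathcal E$, truncation, splitting and rounding together change each cost by at most $\eta/(2n)$. Then $\mathcal P$ contains $\pi_2,\dots,\pi_{N-1}$ on $\mathcal E$. Since $p\ge2$, we have $\mathbb E|\mathcal P|\le M^{O(q(p-1))}$. Inequality (6), with $\Phi=n$, and Proposition A.2 give $\mathbb EN^*\le M^{O(k)}$. $\square$

### C.2 Proof of Theorem 4.2

Write $f_l(z)=\theta_lz$. Comparison with zero gives $\|\theta_l\|^2\le nq/\lambda$ for $l\ge1$. This time we split the targets, $z_j=z'_j+\rho g_j$.

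*The list.* For fixed $\theta$, consider

$$
C'_{ij}=\alpha\|x_i-z'_j\|^2+\mathcal L(y_i,\theta z'_j).
$$

Given $z'$, the difference $C'_{ij}-C'_{ij'}$ is $-2\alpha\langle x_i,z'_j-z'_{j'}\rangle$ plus a constant. Declare a pair bad if $\|z'_j-z'_{j'}\|\le\beta\sigma/2$. As in C.1, Lemma A.1 applies with $\eta=M^{-O(1)}$.

On $\mathcal E$, splitting and rounding $\theta$ to a $\rho$-net change the costs by at most $\rho M^{O(1)}$. With a suitable $\rho=M^{-O(1)}$, we obtain a list $\mathcal P$ that depends only on $(x,z')$, contains $\pi_2,\dots,\pi_{N-1}$ on $\mathcal E$, and satisfies $\mathbb E|\mathcal P|\le M^{O(qd)}$. This proves the theorem for $d\le8$. Assume from now on that $d\ge9$.

*A consequence of a long run.* Work on $\mathcal E$, and let $0<\varepsilon\le1$. For a plan $\pi$ and a class $c$, let $Y^{\pi,c}\in\{-1,1\}^n$ be the transported labels, defined by $Y^{\pi,c}_{\pi(i)}=y_{ic}$.

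These $q$ vectors determine the fitted model. By (1), their tuples are distinct for $\pi_1,\dots,\pi_{N-1}$. In any block of $4^q$ steps, some class therefore has at least five distinct label vectors. An affine plane projects injectively onto some two coordinates, so it contains at most four points of $\{-1,1\}^n$. That class thus has four affinely independent label vectors $Y^0,\dots,Y^3$ in the block.

Strong convexity gives $V(\pi_l)-V(\pi_{l+1})\ge\lambda\|\theta_{l+1}-\theta_l\|^2$, and $0\le V\le M^{O(1)}$. Consequently, if $N$ exceeds $M^{O(q)}/\varepsilon^2$, some block has all its models within $\varepsilon M^{-C_1}$ of its first model. Here $C_1$ can be any prescribed absolute constant.

Take the class $c$ and the vectors $Y^0,\dots,Y^3$ provided by this block, and let $\vartheta$ be row $c$ of its first model. With $\ell(y,u)=(1-yu)_+^2$, the gradient of the training objective of one class is

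$$
G_Y(\vartheta)=\sum_j\partial_u\ell(Y_j,\langle\vartheta,z_j\rangle)z_j+2\lambda\vartheta .
$$

It is $M^{O(1)}$-Lipschitz and vanishes at the model fitted to $Y$. For $C_1$ large enough, $\|G_{Y^a}(\vartheta)\|\le\varepsilon/2$ for $a=0,\dots,3$. Subtraction gives

$$
\Big\|\sum_j(Y^a_j-Y^0_j)\,\psi(\langle\vartheta,z_j\rangle)\,z_j\Big\|\le\varepsilon,\qquad a=1,2,3, \tag{7}
$$

where $\psi(u)=(1+u)_++(1-u)_+$. This function is $1$-Lipschitz and at least $2$. After replacing $\varepsilon$ by $2\varepsilon$ in (7), we may take $\vartheta$ in a fixed net of size $(M^{O(1)}/\varepsilon)^d$.

*The probability of (7).* Condition on $(x,z')$. Fix a net point $\vartheta$, a class, and four plans in $\mathcal P$ whose label vectors for that class are affinely independent. Condition also on the projections of all $g_j$ onto a line through the origin containing $\vartheta$. This fixes the weights $\psi(\langle\vartheta,z_j\rangle)$.

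The integer matrix $(Y^a_j-Y^0_j)_{a,j}$ has rank three. The weighted coefficient matrix in (7) therefore has a $3\times3$ minor of absolute value at least $1$. In each of the $d-1$ directions orthogonal to the line, the three sums have a joint density bounded by $(\sqrt{2\pi}\rho)^{-3}$. These directions are independent. So (7), with $2\varepsilon$ on the right, has probability at most $(2\varepsilon/\rho)^{3(d-1)}$.

For $t\ge1$, Markov's inequality gives $|\mathcal P|\le M^{O(qd)}t^3$ except with probability $t^{-3}$. When this bound holds, the union over all choices has probability at most

$$
q|\mathcal P|^4\,(M^{O(1)}/\varepsilon)^d\,(2\varepsilon/\rho)^{3(d-1)}\le M^{O(qd)}\,t^{12}\,\varepsilon^{2d-3}.
$$

Since $2d-3\ge\max(d,15)$, the choice $\varepsilon=M^{-C_2q}/t$ with a large absolute constant $C_2$ makes this at most $t^{-3}$. Hence

$$
\Pr\big(\mathcal E\cap\{N^*>M^{O(q)}t^2\}\big)\le2t^{-3}.
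$$

Integration over $t$ completes the proof. $\square$

### C.3 Proof of Theorem 4.3

Put $M=ndq/\sigma$. Let $\tilde x_i$ and $\tilde z_j$ be the points minus their sample means, and let $S_c(\gamma)=\sum_{i,j}\gamma_{ij}\tilde x_i\tilde z_j^\top$. Expanding the squares gives the known identity (see [4, 5])

$$
E(\gamma)=\text{const}+\langle C^0,\gamma\rangle-4n\sum_{i,j}\gamma_{ij}\|\tilde x_i\|^2\|\tilde z_j\|^2-8\|S_c(\gamma)\|^2
$$

on doubly stochastic matrices. Thus $E$ is concave there, and every improving line search ends at the chosen vertex. The iterates after the initial coupling are distinct plans $\pi_1,\pi_2,\dots$, and

$$
E(\pi_l)-E(\pi_{l+1})\ge8\|S_c(\pi_{l+1})-S_c(\pi_l)\|^2 .
$$

Differences of $S_c$ equal differences of $S(\pi)=\sum_ix_iz_{\pi(i)}^\top$.

Every $\pi_l$ is optimal for a matrix of the form

$$
C_{ij}(u,v,\theta)=C^0_{ij}-4n\|x_i-u\|^2\|z_j-v\|^2-16\langle x_i-u,\theta(z_j-v)\rangle .
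$$

On $\mathcal E$, the parameter $(u,v,\theta)$ has norm at most $M^{O(1)}$. In particular $\langle C^0,\pi_1\rangle$ is within $M^{O(1)}$ of its minimum. Hence $E(\pi_1)-\min E\le M^{O(1)}$, and the squared increments of $S$ sum to at most $B=M^{O(1)}$.

Split the $x_i$, fix $(u,v,\theta)$, and define $C'$ with $x'$ in place of $x$. Declare a pair bad if

$$
\big|\|z_j-v\|^2-\|z_{j'}-v\|^2\big|\le\tau_1 .
$$

By Lemma E.2 with $k=2$, this has probability at most $\beta$ for a suitable $\tau_1=M^{-O(1)}$. Disjoint pairs are independent. For a pair that is not bad, $C'_{ij}-C'_{ij'}-c$ is a quadratic polynomial in $x'_i$ with a coefficient of absolute value at least $\tau_1$. Lemma E.2 then gives condition 2 of Lemma A.1 with $\eta=M^{-O(1)}$.

The parameter has dimension $q+d+qd\le3qd$. A $\rho$-net with $\rho=M^{-O(1)}$ therefore gives a list $\mathcal P$ that depends only on $(x',z)$, contains all the $\pi_l$ on $\mathcal E$, and satisfies $\mathbb E|\mathcal P|\le M^{O(qd)}$. The vectors $b_j=z_j$ are $(d,1,1/\sigma)$-spread. Proposition A.2 with $a_i=x_i$ finishes the proof. $\square$

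## D Proof of Theorem 5.1

**A system with $m$ stages.** Stage $s$ has a state $a_s\in\{0,\dots,5\}$. Its parent is stage $s-1$ and its child is stage $s+1$. For states $a,a'$ define

$$
A(a,a')=aa'+\tfrac14\mathbf 1_{a=a'},\qquad c(a)=-\tfrac12a^2+\tfrac34a,
$$

$$
U(a,a')=\begin{cases}-10a,&a'\in\{0,3\},\\0,&a'\in\{1,4\},\\\mathbf 1_{a=5},&a'\in\{2,5\}.\end{cases}
$$

For $s<m$, let $v_s$ take the values $(0,1,0.5,52.5,53.5,53)$ on the six states. Let $v_m(a)=a$, and put $\epsilon=10^{-8}$. All stages update simultaneously, with stage $s$ moving to the maximizer over $a$ of

$$
\epsilon^s\big[A(a,a_s)+c(a)+U(a,a_{s-1})\big]+\epsilon^{s+1}\big[U(a_{s+1},a)+v_s(a)\big]. \tag{8}
$$

Terms involving a nonexistent stage are omitted. The second bracket varies by at most $200$. The updates obey two rules.

*Reset.* If the parent is in state $0$ or $3$, the stage moves to $0$. Indeed, the first bracket at $a$ is at least $4a$ below its value at $0$.

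*Run.* Suppose that $s=1$, or that the parent is in state $1$ or $4$. With $e=a-a_s$, the first bracket equals

$$
-\tfrac12(e-\tfrac12)^2+\tfrac14\mathbf 1_{e=0}+\tfrac14e
$$

plus a constant. The values $e=0$ and $e=1$ tie, and all others lose by at least $3/4$. The second bracket breaks the tie. A stage $s<m$ advances from $0$, $2$ and $3$ unconditionally. It advances from $1$ and $4$ exactly when its child is in state $5$, and it stays at $5$. Stage $m$ advances at every step until it reaches $5$.

Let $T_s$ be the time that stage $s$ needs to go from $0$ to $5$ under the run rule. Then $T_m=5$. A stage $s<m$ enters each of the states $1$ and $4$ with its child just reset, and waits there for a full run of the child. Hence $T_s=2T_{s+1}+5$, and $T_2=5(2^{m-1}-1)\ge2^m$.

Start with all stages in state $1$. Stages $m,m-1,\dots,2$ reach state $5$ in turn, each while its parent waits in state $1$. Stage $1$ then passes through states $2$ and $3$, and enters state $4$ with stage $2$ reset. It waits $T_2$ steps before moving again. The system therefore takes more than $2^m$ steps to reach a fixed point.

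**Realization by JDOT.** Index both sources and targets by pairs $(s,a)$. Give label $1$ to the sources $(s,0)$ and label $0$ to the others.

Let $W$ be the symmetric block tridiagonal matrix with diagonal blocks $\epsilon^sA$ and with block $(s,s-1)$ equal to $\epsilon^sU$. We have $A\succeq I/4$ and $\|U\|\le105$. After scaling block row and block column $s$ by $\epsilon^{-s/2}$, the off-diagonal part has operator norm at most $210\sqrt\epsilon<1/4$. So $W$ is positive definite.

Choose $\kappa>0$ such that $H=\kappa W\prec I$. Let the targets be the rows of $\big(\lambda H(I-H)^{-1}\big)^{1/2}$. The hat matrix $K(K+\lambda I)^{-1}$ of ridge regression is then $H$.

The targets form a basis of $\mathbb R^n$, so the choice of the $x_i$ lets us prescribe all the numbers $\alpha\langle x_i,z_j\rangle$. We set them as follows:

- between source $(s,0)$ and target $(s,a)$, the value is $\kappa(\epsilon^sc(a)+\epsilon^{s+1}v_s(a))$;
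- for the other pairs within a stage, it is $0$;
- between different stages, it is $-R$.

Taking $\lambda$ small and then $\alpha$ large puts all features in the unit ball.

Let $e(\pi)\in\{0,1\}^n$ be the transported label vector. For $l\ge1$, the plan $\pi_{l+1}$ maximizes

$$
\alpha\sum_i\langle x_i,z_{\pi(i)}\rangle+\langle e(\pi),He(\pi_l)\rangle .
$$

The second term is bounded independently of $R$. For large $R$, all optimal plans therefore stay within stages. Define $a_s$ by $\pi(s,0)=(s,a_s)$. The score is then $\kappa$ times the sum of (8) over the stages, and the assignment of the sources labeled $0$ has no effect on the model.

From $f_0=0$, the first plan puts every stage in state $1$, which maximizes $c(a)+\epsilon v_s(a)$. JDOT then follows the system above. If $f_l=f_{l-1}$, the state would be constant from round $l$ on. Hence $N\ge2^m$. $\square$

## E Anti-concentration for Gaussian polynomials

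We use the following published inequality.

**Theorem E.1 (Carbery and Wright [16]).** *There is an absolute constant $C$ such that, for every nonzero real polynomial $P$ of degree at most $k$, every nondegenerate Gaussian vector $z$ and every $u>0$,*

$$
\Pr\big(|P(z)|\le u\,(\mathbb EP(z)^2)^{1/2}\big)\le Ck\,u^{1/k}.
$$

The *coefficient norm* of a polynomial is the Euclidean norm of its coefficients in the monomial basis.

**Lemma E.2.** *Let $z\sim\mathcal N(\bar z,s^2I_d)$, with $\|\bar z\|\le1$ and $\sigma/2\le s\le1$. If $P$ has degree at most $k$ and coefficient norm at least $1$, then for all $\tau>0$,*

$$
\Pr(|P(z)|\le\tau)\le O(k\sqrt d/\sigma)\,\tau^{1/k}.
$$

**Proof.** Expand $P(z)=\sum_{|\nu|\le k}c_\nu h_\nu((z-\bar z)/s)$ in orthonormal Hermite polynomials, so that $\mathbb EP^2=\sum c_\nu^2$. In one variable, the recurrence

$$
\sqrt{m+1}\,h_{m+1}(u)=uh_m(u)-\sqrt m\,h_{m-1}(u)
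$$

shows that the absolute values of the coefficients of $h_m$ sum to at most $2^m$. The corresponding sum for $h_\nu((z-\bar z)/s)$ is therefore at most $(4/s)^k$. There are at most $(d+1)^k$ indices, so

$$
1\le(4/s)^k\sum_\nu|c_\nu|\le\big(4\sqrt{d+1}/s\big)^k(\mathbb EP^2)^{1/2}.
$$

The claim follows from Theorem E.1. $\square$
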